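# Small Moves, Forced Spillover: How Far Fine-Tuning Must Travel to Stay Local

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Gupta, Kumar and Vijayaraghavan showed that lazy gradient descent changes a model away from its fine-tuning samples, although the parameters barely move. We ask whether the small movement is itself to blame: how far must the parameters move, under any algorithm, for an edit to stay local?

We determine this trade-off for smooth models. Suppose that a model has $n$ parameters and a $\beta$-Lipschitz Jacobian, and that its outputs on $m$ random inputs must change by about $\varepsilon$ while its parameters move by at most $\rho$. With $\nu=\beta\rho^2/\varepsilon$, the least spillover over all models and algorithms is of order $\varepsilon^2\frac mn(1+\nu^2)^{-\widetilde\Theta(n/m)}$. It stays at a floor until $\nu\asymp\sqrt{m/n}$, and then falls exponentially. For $m\ll\sqrt n$, gradient descent has a different threshold, $\nu\asymp m/\sqrt n$. Between the two thresholds, its spillover can be exponentially larger than necessary.

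## 1 Introduction

When a pre-trained model is corrected on a few examples, its other predictions are meant to survive. A common precaution is to keep the new parameters near the old ones. Awasthi et al. (2026) proved that this precaution can fail. If the tangent space of the fine-tuning samples overlaps the population tangent kernel, then lazy gradient descent (GD) causes *spillover*, a change in the predictions across the population.

Their theorem concerns one algorithm, and edits small enough that the model's curvature is negligible compared with the spillover. A better algorithm might use the curvature to cancel the spillover. But curvature only acts over a distance, which suggests treating movement as a resource:

> *How far must the parameters move for an edit to stay local? And does gradient descent need more room than other algorithms?*

**Framework.** We draw $m$ inputs from the population and require each of their outputs to change by about $\varepsilon$. An algorithm may return any parameter vector within distance $\rho$ of the pre-trained one. It may know the population and use unlimited computation. The model has $n$ parameters and a $\beta$-Lipschitz Jacobian. The answer depends on the *normalized movement* $\nu=\beta\rho^2/\varepsilon$.

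**Main Result.** Informally, the trade-off is the following.

**Theorem 1** (Theorems 7 and 9, Informal)**.** *For $n\ge200m$, the least spillover achievable by any such model and any algorithm is, up to constant factors,*
$$\varepsilon^2\cdot\frac mn\cdot(1+\nu^2)^{-\widetilde\Theta(n/m)},$$
*where $\widetilde\Theta$ hides a factor $\log(e+1/\nu)$.*

There are three regimes.

- For $\nu\lesssim\sqrt{m/n}$, every edit has spillover $\Omega(\varepsilon^2m/n)$. This is the floor known for linear predictors (Muthukumar et al., 2020; Holzmüller, 2021; Ghosh and Belkin, 2022).
- For $\sqrt{m/n}\lesssim\nu\lesssim1$, the optimum falls exponentially in $\nu^2n/m$, and hence in the fourth power of the movement.
- As $\rho\to\infty$ with everything else fixed, the optimum is $\rho^{-n/m+o(1)}$.

In particular, a tight limit on movement forces spillover, even for an algorithm that chooses its update directions perfectly.

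**Gradient Descent.** Lazy GD depends on the labels in a Lipschitz way. We show that this property keeps its average spillover at the floor until $\nu\asymp\min\{1,m/\sqrt n\}$. For $m\ll\sqrt n$ this threshold is sharp: an explicit model with $\nu=O(m/\sqrt n)$ lets plain GD go far below the floor. That model is lazy and has an isotropic tangent kernel, so laziness and overlap alone do not imply the bound of Awasthi et al.

**Summary of Contributions.**

- We lower bound spillover at every scale of movement, for every smooth model, input distribution and algorithm (Section 3).
- We construct models that match this bound up to a logarithm in the exponent. They match the threshold up to a constant, and the limiting exponent exactly (Section 4).
- We locate the threshold for GD, and separate GD exponentially from the best algorithm (Section 5).

Appendix A discusses related work and the origins of our tools.

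## 2 A Framework for Movement and Spillover

Let $f_\theta:\mathbb R^d\to\mathbb R^k$ have parameters $\theta\in\mathbb R^n$, pre-trained value $\theta_0$, and parameter Jacobian $J_x(\theta)$. Write $g_\theta=f_\theta-f_{\theta_0}$, and let $\mathcal B$ be the closed ball of radius $\rho$ around $\theta_0$. The fine-tuning inputs $S=(x_1,\dots,x_m)$ are independent draws from the evaluation distribution $D$. We assume $m\le n$ and put $\kappa=n/m$.

Euclidean norms are written $|\cdot|$, and $\|g\|_D^2=\mathbb E_{x\sim D}|g(x)|^2$. The letters $c,C$ denote positive universal constants. Models are jointly Borel in $(\theta,x)$, and probability spaces are complete.

**Definition 2** (Edits and Spillover)**.** *A parameter $\theta$ is an* $\varepsilon$-edit *if $\varepsilon\le|g_\theta(x_i)|\le2\varepsilon$ for all $i\le m$. For $k=1$, let $\mathcal R=\{r\in\mathbb R^m:\varepsilon\le|r_i|\le2\varepsilon\text{ for all }i\}$, and say that $\theta$* fits *$r$ if $g_\theta(x_i)=r_i$ for all $i$. Following Awasthi et al., $\mathrm{Spill}(\theta)=\frac12\|g_\theta\|_D^2$.*

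**Assumption 3** (Smoothness)**.** *For all inputs $x$ and all $\theta,\theta'\in\mathcal B$,*
$$\|J_x(\theta)-J_x(\theta')\|_{\rm op}\le\beta|\theta-\theta'|.$$

**Definition 4** (Normalized Movement)**.** *The* normalized movement *is $\nu=\beta\rho^2/\varepsilon$.*

This quantity is unchanged by rescaling the parameters or the outputs, so **all proofs take $\varepsilon=1$.** Taylor's theorem then gives, for $\theta\in\mathcal B$,
$$g_\theta(x)=J_x(\theta_0)(\theta-\theta_0)+R_\theta(x),\qquad |R_\theta(x)|\le\nu/2. \tag{1}$$

**Scope of the Lower Bounds.** They need Assumption 3 only at the fine-tuning inputs. Indeed, we can set $g_\theta(x)=0$ at every $x$ where the assumption fails, which can only lower the spillover. Also, if $S$ comes from a subpopulation $A$ with $D\ge aA$ as measures, the bounds hold with an extra factor $a$, because $\|g\|_D^2\ge a\|g\|_A^2$.

## 3 Main Result

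**Intuition in the Linear Setting.** In an $n$-dimensional space of functions, the largest value of $|\ell(x)|^2/\|\ell\|_D^2$ averages at most $n$ over $x$. A single edit therefore has spillover $\Omega(1/n)$. To treat $m$ edits together, we apply this fact to the product $\ell(x_1)\cdots\ell(x_m)$, which gives $\Omega(m/n)$.

**Challenges in the Non-Linear Setting.** Once $\nu\gg\sqrt{m/n}$, the remainder in (1) can cancel a typical value of the linear term, so a bound on $\|\ell\|_D$ is useless. We must instead show that the linear term exceeds $\nu$ on a non-negligible set. High moments could detect such a set, but they can also be dominated by rare, enormous values. We remove those values by passing to a finite sample and deleting its exceptional points. Finally, for large $\nu$ no single linearization is accurate, so we use many.

The first lemma combines the usual trace bound for Christoffel functions with the tensor-power dimension count of Radhakrishnan et al. (2000).

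**Lemma 5** (Product Inequality)**.** *Let $Q$ be a finite measure, and let $V$ be a linear space of measurable $\mathbb R^k$-valued functions with $\dim V\le n+1$. For integers $q,j\ge1$,*
$$\int\sup_{\ell}\ \prod_{i=1}^j\frac{|\ell(x_i)|^{2q}}{\int|\ell|^{2q}\,dQ}\ dQ^{j}(x_1,\dots,x_j)\le\binom{n+qj}{n},$$
*where the supremum is over $\ell\in V$ with $0<\int|\ell|^{2q}dQ<\infty$.*

*Proof.* Put $F_\ell=\ell(x_1)^{\otimes q}\otimes\cdots\otimes\ell(x_j)^{\otimes q}$. The product in the statement is $|F_\ell|^2/\|F_\ell\|^2_{L^2(Q^j)}$. Now $F_\ell$ is a homogeneous polynomial of degree $qj$ in the coordinates of $\ell$. Hence these functions span a space of dimension at most $\binom{n+qj}{n}$.

Choose a basis of this space consisting of orthonormal functions $e_a$ and functions that vanish almost everywhere. Outside a single null set, Cauchy–Schwarz gives $|F|^2\le\|F\|_{L^2(Q^j)}^2\sum_a|e_a|^2$ for every $F$ in the space. Integrating $\sum_a|e_a|^2$ proves the claim. ∎

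We use the linear floor in the following form.

**Lemma 6** (Linear Floor)**.** *Let $V$ be as in Lemma 5. With probability at least $1-e^{-m}$, the following holds for all $\ell\in V$ and $t>0$: if $|\ell(x_i)|\ge t$ for at least $m/2$ indices $i$, then $\|\ell\|_D\ge t/(20\sqrt\kappa)$.*

*Proof.* The functions with $\|\ell\|_D=0$ have a finite basis, so almost surely they all vanish on $S$. Let $j=\lceil m/2\rceil$. A violation makes the product in Lemma 5, with $q=1$ and $Q=D$, exceed $(400\kappa)^j$ on some $j$ of the samples. We have $\binom{n+j}{n}\le(4e\kappa)^j$. By Markov's inequality and a union bound, a violation has probability at most $2^m(e/100)^j\le(e/25)^j\le e^{-m}$. ∎

Define $\Psi(\nu)=\log(1+\nu^2)\log(e+1/\nu)$, with $\Psi(0)=0$.

**Theorem 7** (Movement–Spillover Bound)**.** *Suppose Assumption 3 holds.*

*(i) With probability at least $1-e^{-m}$ over $S$, every $\varepsilon$-edit $\theta\in\mathcal B$ satisfies*
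$$\mathrm{Spill}(\theta)\ \ge\ c\,\varepsilon^2\,\frac mn\,\exp\Big(-C\,\frac nm\,\Psi(\nu)\Big). \tag{2}$$
*If $\nu\le\frac1{40}\sqrt{m/n}$, the exponential factor can be omitted.*

*(ii) For fixed $n,m$ and $\nu\to\infty$, the right side of (2) can be replaced by $\varepsilon^2\nu^{-n/(2m)-o(1)}$, uniformly over models and distributions.*

The theorem assumes nothing about the size or conditioning of the Jacobian. Its main ingredient says that an edit must visibly change many other inputs.

**Lemma 8** (Edits Cannot Be Isolated)**.** *Let $0<\tau\le1/5$. Suppose there are $P$ linear spaces of functions, each of dimension at most $n+1$, such that every $g_\theta$ with $\theta\in\mathcal B$ is uniformly within $\tau$ of a member of one of them. For an integer $q\ge1$, put $T=\lceil\tau^{-2q}\rceil$ and $\mu=1/(8T\log T)$. The probability that some $1$-edit $\theta\in\mathcal B$ has $D\{|g_\theta|>\tau\}\le\mu$ is at most*
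$$2P\binom{n+qm}{n}\big(2e^2(5\tau)^{2q}\big)^m. \tag{3}$$

*Proof.* Let $M=Tm$, and draw further independent inputs $x_{m+1},\dots,x_M$. Call an $m$-element set $I\subseteq[M]$ *isolated* if there are a function $\ell$ in one of the $P$ spaces and a set $E\subseteq[M]\setminus I$, of size at most $2\mu M$, such that
$$\tfrac12\le|\ell(x_i)|\le\tfrac52\quad(i\in I),\qquad|\ell(x_i)|\le2\tau\quad(i\notin I\cup E).$$

Suppose $S$ admits an edit $\theta$ as in the statement. By Markov's inequality, with conditional probability at least $1/2$, at most $2\mu M$ of the new inputs have $|g_\theta|>\tau$. In that case $[m]$ is isolated. By exchangeability, the probability in the statement is therefore at most
$$2\,\mathbb E[\text{number of isolated sets}]\Big/\binom Mm. \tag{4}$$

We bound this number for every realization of the inputs. Since $T\ge25$, the number of choices for $E$ is at most
$$(e/2\mu)^{2\mu M}=(4eT\log T)^{m/(4\log T)}\le e^m.$$
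Fix $E$ and one of the $P$ spaces. Apply Lemma 5 with $j=m$ and counting measure on $[M]\setminus E$. Each set isolated by these choices contributes $m!$ ordered tuples. On each such tuple the integrand is at least
$$\left(\frac{2^{-2q}}{m(5/2)^{2q}+M(2\tau)^{2q}}\right)^m\ge\big(2M(5\tau)^{2q}\big)^{-m},$$
where we used $m\le M\tau^{2q}$. Thus the total number of isolated sets is at most
$$Pe^m\binom{n+qm}{n}\frac{\big(2M(5\tau)^{2q}\big)^m}{m!}.$$
Substituting into (4) and using $m!\binom Mm\ge(M/e)^m$ gives (3). ∎

*Proof of Theorem 7.* First let $\nu\le1/(40\sqrt\kappa)$. Apply Lemma 6 to the space of functions $x\mapsto J_x(\theta_0)\Delta$. By (1), the linear term of an edit has size at least $1/2$ on $S$. Hence
$$\|g_\theta\|_D\ge\frac1{40\sqrt\kappa}-\frac\nu2\ge\frac1{80\sqrt\kappa}.$$

For larger $\nu$, we construct the spaces required by Lemma 8. Cover $\mathcal B$ by balls of radius $\rho\sqrt{2\tau/\nu}$ with centers in $\mathcal B$. On the ball centered at $\theta'$, Taylor's theorem puts $g_\theta$ within $\tau$ of the span of $g_{\theta'}$ and the $n$ columns of $x\mapsto J_x(\theta')$. The volume bound for nets gives
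$$P\le\big(1+\sqrt{2\nu/\tau}\big)^n,\qquad\text{and }P=1\text{ suffices if }\tau\ge\nu. \tag{5}$$

To finish (i), suppose $\nu>1/(40\sqrt\kappa)$ and choose
$$\tau=\min\{\nu,10^{-3}\},\qquad q=\big\lceil10^6\kappa\tau^2+(\log P)/m\big\rceil.$$
We have $\binom{n+qm}{n}\le(e(1+\kappa/q))^{qm}$, and
$$25e\tau^2(1+\kappa/q)\le50e\cdot10^{-6}\le e^{-8}.$$
Since $P\le e^{qm}$, the probability (3) is at most $2(2e^2e^{-7q})^m\le e^{-m}$. Outside this event, every edit satisfies
$$\mathrm{Spill}(\theta)\ge\tfrac12\tau^2\mu\ge\tfrac12\tau^2T^{-2}\ge\tau^{7q}.$$
If $\nu\le10^{-3}$, then $\tau=\nu$, $P=1$ and $q\le C\kappa\nu^2$. Otherwise $\tau$ is constant, and (5) gives $q\le C\kappa\log(1+\nu^2)$. In both cases $q\log(1/\tau)\le C\kappa\Psi(\nu)$, which proves (2).

For (ii), fix $\tau\le1/10$ and take
$$q=\left\lceil\frac{(1+\tau)\kappa\log\nu}{4\log(1/(5\tau))}\right\rceil.$$
In (3), we have $P=O(\nu^{n/2})$, the binomial coefficient is $O(\log^n\nu)$, and $(5\tau)^{2qm}\le\nu^{-(1+\tau)n/2}$. So (3) tends to zero. The resulting lower bound is $\frac12\tau^2\mu=\nu^{-a-o(1)}$, where
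$$a=(1+\tau)\,\frac\kappa2\cdot\frac{\log(1/\tau)}{\log(1/(5\tau))}.$$
Since $a\to\kappa/2$ as $\tau\to0$, the claim follows. ∎

The choice $\tau=10^{-3}$ is valid for every $\nu$. With probability $1-e^{-m}$, it shows that every edit changes at least a $(2+\nu)^{-Cn/m}$ fraction of the population by more than $\varepsilon/1000$.

## 4 Matching Constructions

In our constructions, $k=1$ and $\theta_0=0$. The pre-trained predictor is arbitrary, since we specify only $g_\theta$. The distribution $D$ is any non-atomic distribution on $\mathbb R^d$, so measurable features of $x$ can have any prescribed law on a Euclidean space.

**Theorem 9** (Achievability)**.** *Let $\beta,\rho,\varepsilon>0$.*

*(i) If $n\ge200m$, there is a model satisfying Assumption 3 with the following property. With probability at least $1-e^{-m}$, every $r\in\mathcal R$ is fitted by some $\theta\in\mathcal B$ with*
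$$\mathrm{Spill}(\theta)\le C\varepsilon^2\,\frac mn\,(1+\nu^2)^{-cn/m}. \tag{6}$$

*(ii) For fixed $n\ge m$ and $\nu\to\infty$, the same holds with probability $1-o(1)$ and with the bound $O(\varepsilon^2\nu^{-n/(2m)})$.*

Half of the parameters will make the edit linearly. The other half will select, from a fixed table, a small correction that cancels its spillover. Curvature limits the height of the corrections, but leaves room for exponentially many of them.

Fix a smooth radial function $b$ with $b(v)=1$ for $|v|\le1/2$ and $b(v)=0$ for $|v|\ge1$. Its gradient and Hessian are bounded by a constant $C_b$ that does not depend on the dimension. Put $C_0=16C_b$.

**Lemma 10** (Smooth Tables)**.** *Let $\mathcal H$ be a family of at most $(\beta\rho^2/(C_0\tau))^{n'/2}-1$ functions with values in $[-\tau,\tau]$. There is a model $H_v$, $v\in\mathbb R^{n'}$, that has a $\beta$-Lipschitz Jacobian, vanishes for $v$ near $0$, and equals each $h\in\mathcal H$ at some $v$ with $|v|\le\rho/2$.*

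*Proof.* Let $s=\sqrt{C_b\tau/\beta}$. Take a maximal $2s$-separated subset of the ball of radius $\rho/2$ that contains $0$. By volume, it has at least $(\rho/4s)^{n'}$ points. Assign distinct nonzero points $v_h$ to the members of $\mathcal H$, and set
$$H_v(x)=\sum_{h\in\mathcal H}b\big((v-v_h)/s\big)\,h(x).$$
The supports of the bumps have disjoint interiors, so the Hessian has norm at most $C_b\tau/s^2=\beta$. ∎

The table is fixed before the sample is drawn. We therefore need a fixed list of weight vectors that can approximately fit any edit.

**Lemma 11** (Codebook)**.** *Let $p\ge100m$ and $0<\delta\le1$. There is a set $\mathcal W\subset\mathbb R^p$ of at most $C^p\delta^{-100m}$ vectors, each of norm at most $8\sqrt{m/p}$, with the following property. With probability at least $1-e^{-m}$, a standard Gaussian $m\times p$ matrix $X$ has singular values in $[\sqrt p/2,2\sqrt p]$, and every $t\in[-3,3]^m$ has some $w\in\mathcal W$ with $|Xw-t|\le\delta\sqrt m$.*

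*Proof.* Let $\mathcal W_1$ consist of the points of $(\sqrt m/p)\mathbb Z^p$ of norm at most $7\sqrt{m/p}$. By volume, there are at most $32^p$ of them. Let $\mathcal W_2$ be a $(\delta/20)$-net of the ball of radius $\sqrt{m/p}$ in the first $100m$ coordinates, of size at most $(41/\delta)^{100m}$. Put $\mathcal W=\mathcal W_1+\mathcal W_2$.

The singular values of a Gaussian $m\times p$ matrix lie within $\sqrt m+a$ of $\sqrt p$, except with probability $2e^{-a^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $a=4\sqrt m$ to $X$ and to the matrix $X_0$ of its first $100m$ columns. Except with probability $4e^{-8m}$, the claimed bounds on $X$ hold, and $X_0$ has singular values in $[5\sqrt m,15\sqrt m]$.

The minimum-norm solution $X^+t$ has norm at most $6\sqrt{m/p}$. Round its coordinates to neighboring grid values, independently and without bias. This gives $w_1\in\mathcal W_1$ with
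$$\mathbb E|Xw_1-t|^2\le\frac m{4p^2}\|X\|_F^2\le\frac{m^2}p.$$
Fix an outcome with $|Xw_1-t|\le m/\sqrt p$. Then $X_0^+(t-Xw_1)$ has norm at most $\sqrt{m/p}$. Its nearest point $w_2\in\mathcal W_2$ satisfies $|X(w_1+w_2)-t|\le\delta\sqrt m$. ∎

*Proof of Theorem 9.* (i) Let $p=\lfloor n/2\rfloor$. Choose independent features $\phi(x)\sim\mathcal N(0,I_p)$ and $U(x)\sim\mathrm{Unif}[0,1]$. Let $X$ have rows $\phi(x_i)^\top$, and work on the event of Lemma 11. The model is
$$g_{(u,v)}(x)=\lambda\langle u,\phi(x)\rangle+H_v(x),\qquad\lambda=\frac{64}\rho\sqrt{\frac mp}, \tag{7}$$
where $u\in\mathbb R^p$ and $H_v$ is a table with $n'=n-p\ge p$ parameters. Write $\mathrm{clip}_\tau$ for projection onto $[-\tau,\tau]$, and put $\mathrm{soft}_\tau(t)=t-\mathrm{clip}_\tau(t)$. Both maps are $1$-Lipschitz. Let $\nu_0$ be a large universal constant.

*Case $\nu\le\nu_0$.* Take $\tau=\nu/\nu_0$ and $\delta=e^{-p/m}$. The table stores $-\mathrm{clip}_\tau\langle w,\phi\rangle$ for each $w\in\mathcal W$. There are at most $(Ce^{100})^p$ entries, and Lemma 10 allows $(\nu_0/C_0)^{p/2}-1$, which suffices for large $\nu_0$.

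Given $r$, set $t_i=r_i+\tau\,\mathrm{sign}(r_i)$, so that $\mathrm{soft}_\tau(t)=r$. Take $w$ from Lemma 11 and put
$$z=X^+\big(r-\mathrm{soft}_\tau(Xw)\big),\qquad\text{so that}\quad|z|\le2\delta\sqrt{m/p}.$$
Let $v$ select the entry for $w$, and let $\lambda u=w+z$. Then $|u|,|v|\le\rho/2$, and
$$g_{(u,v)}=\mathrm{soft}_\tau\langle w,\phi\rangle+\langle z,\phi\rangle$$
fits $r$ exactly. For $Z\sim\mathcal N(0,s^2)$ we have $\mathbb E\,\mathrm{soft}_\tau(Z)^2\le s^2e^{-\tau^2/(2s^2)}$, by using $(y+\tau)^2\ge y^2+\tau^2$ for $y\ge0$ in the Gaussian density. Hence
$$\mathrm{Spill}\le\frac{64m}p\,e^{-\tau^2p/(128m)}+\frac{4m}p\,e^{-2p/m}.$$
This implies (6), because $\log(1+\nu^2)\le\nu_0^2\tau^2\le\nu_0^2$.

*Case $\nu>\nu_0$.* Take $L=\lfloor\nu^{p/(404m)}\rfloor$ and $\delta=1/L$. Divide $[0,1]$ into $Lm$ equal cells. For each $w\in\mathcal W$ and each union $Y$ of $m$ cells, the table stores
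$$\mathbf 1\{U\in Y\}\,\mathrm{clip}_2\langle w,\phi\rangle.$$
There are at most $C^pL^{100m}(eL)^m\le(eC)^p\nu^{p/4}$ entries. Lemma 10 allows $(\nu/(2C_0))^{p/2}-1$, which again suffices.

Given $r$, take $w$ from Lemma 11 with $t=r$, and take $Y$ containing every $U(x_i)$. Let $v$ select this entry, and set $\lambda u=X^+(r-\mathrm{clip}_2(Xw))$. This parameter lies in $\mathcal B$ and fits $r$, with
$$\mathrm{Spill}\le4/L+4\delta^2m/p\le10\,\nu^{-p/(404m)}.$$
Since $\nu^{-p/(808m)}\le C/\kappa$ and $1+\nu^2\le\nu^3$, we obtain (6).

(ii) Let $s=\sqrt{12C_b\sqrt m/\beta}$. As in Lemma 10, choose $2s$-separated centers $v_Y$, indexed by $Y\in[N]^m$, with $2s\le|v_Y|\le\rho/2$. For fixed $n,m$ and large $\nu$, we can take $N=\Omega(\nu^{n/(2m)})$.

Let $U(x)$ now be uniform on $[N]$, and let $j(x,Y)$ be the first index $j$ with $Y_j=U(x)$. Define
$$g_\theta(x)=4\sqrt m\sum_Yb\Big(\frac{\theta-v_Y}s\Big)\Big(\frac{\theta-v_Y}s\Big)_{j(x,Y)},$$
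omitting the terms for which no such index exists. The Hessian has norm at most $12C_b\sqrt m/s^2=\beta$.

With probability at least $1-m^2/N$, the entries of $Y=(U(x_1),\dots,U(x_m))$ are distinct. Then $\theta=v_Y+s\,(r,0)/(4\sqrt m)$ is within $s/2$ of $v_Y$, lies in $\mathcal B$, and fits $r$. Its spillover is at most $2m/N$. ∎

## 5 The Threshold for Gradient Descent

The algorithm of Section 4 jumps between table entries as the labels vary. We now show that near the threshold this instability is necessary. Throughout this section, $k=1$.

**Definition 12** (Stable Rule)**.** *Given $S$, a* stable rule *assigns to each $r\in\mathcal R$ a parameter $\theta(r)\in\mathcal B$ that fits $r$, in such a way that*
$$|\theta(r)-\theta(r')|\le\frac{\rho}{\varepsilon\sqrt m}\,|r-r'|.$$

Let $J_S(\theta)$ be the stacked Jacobian on $S$. Let $\sigma_{\min}>0$ and $\sigma_{\max}$ be the extreme singular values of $J_S(\theta_0)$. GD starts at $\theta_0$ and minimizes $\frac12\sum_i(g_\theta(x_i)-r_i)^2$, with a fixed step size $0<\eta\le\sigma_{\max}^{-2}$. The usual bound on its movement is
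$$\rho_{\rm GD}=8\varepsilon\sqrt m\,\sigma_{\max}/\sigma_{\min}^2.$$
The convergence part of the next lemma is the standard lazy-training argument (Chizat et al., 2019).

**Lemma 13** (Lazy GD Is Stable)**.** *If Assumption 3 holds, $\rho\ge\rho_{\rm GD}$ and $\nu\le1/3$, then GD converges for every $r\in\mathcal R$, and its limit is a stable rule.*

*Proof.* It suffices to treat $\rho=\rho_{\rm GD}$. Rescale the parameters so that $\sigma_{\min}=1$, and write $\chi=\sigma_{\max}$, so that $\rho=8\chi\sqrt m$. On $\mathcal B$, the map $J_S$ is Lipschitz with constant $\beta_S=\beta\sqrt m$, and $\beta_S\rho\le1/(24\chi)$. In particular, $\|J_S\|_{\rm op}\le2\chi$ there.

While the iterates stay in $\mathcal B$, the residuals satisfy
$$e_{t+1}=(I-\eta A_t)e_t,\qquad A_t=\bar J_tJ_S(\theta_t)^\top,$$
where $\bar J_t$ is the average of $J_S$ over the segment $[\theta_t,\theta_{t+1}]$. The matrix $A_t$ is within $1/8$ of $J_S(\theta_0)J_S(\theta_0)^\top$, so $\|I-\eta A_t\|_{\rm op}\le1-\eta/2$. By induction, the partial sums of $\sum_t\eta|e_t|$ are at most $2|r|\le4\sqrt m$, and the path has length at most $8\chi\sqrt m=\rho$. So GD stays in $\mathcal B$ and converges to a fit.

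Compare the runs for $r$ and $r'$, and put $\Gamma=\sup_t|\theta_t-\theta_t'|$. Since $\|A_t-A'_t\|_{\rm op}\le4\chi\beta_S\Gamma$,
$$|e_{t+1}-e'_{t+1}|\le(1-\eta/2)|e_t-e'_t|+4\eta\chi\beta_S\Gamma|e'_t|.$$
Summing gives $\sum_t\eta|e_t-e_t'|\le2|r-r'|+32\chi\beta_S\sqrt m\,\Gamma$. The update rule then yields
$$\Gamma\le2\chi\sum_t\eta|e_t-e'_t|+\beta_S\Gamma\sum_t\eta|e'_t|\le4\chi|r-r'|+68\chi^2\beta m\,\Gamma.$$
Finally, $68\chi^2\beta m=68\nu/64<1/2$. Hence $\Gamma\le8\chi|r-r'|=\rho|r-r'|/\sqrt m$. ∎

**Theorem 14** (Threshold for Gradient Descent)**.**

*(i) Suppose Assumption 3 holds and $\nu\le\min\{1/8,\ m/(500\sqrt n)\}$. With probability at least $1-e^{-m}$ over $S$, every stable rule satisfies*
$$\mathbb E_{r\sim\mathrm{Unif}(\mathcal R)}\,\mathrm{Spill}(\theta(r))\ge c\,\varepsilon^2m/n.$$

*(ii) For $m\le c\sqrt n$ and non-atomic $D$, there is a model satisfying Assumption 3, with $\nu\le Cm/\sqrt n\le1/3$, that has the following property. With probability at least $1-4m^2/n^2$, we have $\rho\ge\rho_{\rm GD}$, and GD fits every $r\in\mathcal R$ with*
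$$\mathrm{Spill}\le C\varepsilon^2\,\frac mn\cdot\frac{m^2}n.$$

The idea of (i) is that, for a stable rule, the Taylor remainder concentrates as a function of the labels. It therefore cannot follow the fluctuations of the linear term.

*Proof of (i).* Work on the event of Lemma 6 for the functions $x\mapsto J_x(\theta_0)\Delta$. The set $\mathcal R$ is a union of $2^m$ unit cubes, and it suffices to treat one of them. Draw $r,r'$ independently from that cube, and write $g_{\theta(r)}=\ell_r+R_r$ as in (1). Let $\|\cdot\|$ denote the $L^2$ norm over $(r,r',x)$.

The remainder is $\beta\rho$-Lipschitz in $\theta$, so $r\mapsto R_r(x)$ is $(\nu/\sqrt m)$-Lipschitz. The Poincaré inequality on the unit cube, $\operatorname{Var}F\le\pi^{-2}\mathbb E|\nabla F|^2$, gives
$$\|R_r-R_{r'}\|\le\nu/\sqrt m\le1/(500\sqrt\kappa).$$

The events $|r_i-r_i'|\ge1/4$ are independent, and each has probability $9/16$. So with probability at least $1/2$, at least $m/2$ of them occur. At those indices, (1) gives $|\ell_r(x_i)-\ell_{r'}(x_i)|\ge1/4-\nu\ge1/8$. Lemma 6 then gives $\|\ell_r-\ell_{r'}\|_D\ge1/(160\sqrt\kappa)$. Therefore $\|\ell_r-\ell_{r'}\|\ge1/(250\sqrt\kappa)$, and
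$$2\|g_{\theta(r)}\|\ge\|g_{\theta(r)}-g_{\theta(r')}\|\ge1/(500\sqrt\kappa).\qquad∎$$

*Proof of (ii).* Choose an odd prime $p\in[n/4,n/2]$. We use $2p$ parameters $u\in\mathbb R^{2p}\cong\mathbb C^p$ and leave the others unused. Let $\mathcal Z$ consist of the $2p^2$ unit vectors
$$\Big(\mathrm i^s\,p^{-1/2}e^{2\pi\mathrm i(at^2+a't)/p}\Big)_{t\in\mathbb F_p},\qquad a,a'\in\mathbb F_p,\quad s\in\{0,1\}.$$
For each $a$, these vectors form a real orthonormal basis. Since a nondegenerate quadratic Gauss sum has modulus $\sqrt p$, distinct members of $\mathcal Z$ have inner product at most $\omega=p^{-1/2}$ in absolute value.

Assign to each input a feature $z$ that is uniform on $\mathcal Z$, so that $\mathbb E\,zz^\top=I/(2p)$. Fix a smooth function $\zeta$ with $|\zeta(t)|\le|t|$, with $\zeta(t)=0$ for $|t|\le1/4$, and with $\zeta(t)=t$ for $|t|\ge1/2$. Put $\rho=10\sqrt m$ and
$$g_u(z)=\langle z,u\rangle-\sum_{z'\in\mathcal Z\setminus\{z\}}\langle z,z'\rangle\,\zeta(\langle z',u\rangle). \tag{8}$$

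*Smoothness.* Call $z'$ *active* at $u\in\mathcal B$ if $|\langle z',u\rangle|>1/4$. By Gershgorin's theorem, any set of at most $1/\omega$ members of $\mathcal Z$ has a Gram matrix of norm at most $2$. If such a set consists of $j$ active vectors, then $j/16\le2\rho^2$, so $j\le3200m$. For small $c$ we have $3200m+1\le1/\omega$, so the whole active set has at most $3200m$ members. Only active vectors contribute to the Hessian of (8), whose norm is therefore at most $\beta:=2\omega\|\zeta''\|_\infty$. Thus $\nu\le Cm/\sqrt n$, which is at most $1/3$ for small $c$.

*The trajectory.* The sample features are distinct with probability at least $1-4m^2/n^2$. Let $\Phi$ be the matrix with these features as columns. Then $J_S(0)=\Phi^\top$ and $\|\Phi^\top\Phi-I\|_{\rm op}\le m\omega\le1/3200$. Hence $\rho_{\rm GD}\le\rho$, and Lemma 13 applies.

If $u=\Phi y\in\mathcal B$, then both $y$ and $\Phi^\top u$ have $\ell_1$ norm at most $2\rho\sqrt m=20m$. Every $z'$ outside the sample then satisfies $|\langle z',u\rangle|\le20m\omega<1/4$. So at such a point $u$, the gradient of (8) at each sample lies in the column span of $\Phi$. By induction, GD never leaves this span.

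*The limit.* Let $u$ be the limit of GD. At each sample, the sum in (8) has absolute value at most $20m\omega<1/4$. Since $u$ fits $r$, every sample feature $z$ has $|\langle z,u\rangle|\ge3/4$, where $\zeta$ is the identity. For $z$ outside the sample, it follows that
$$g_u(z)=\langle z,\,u-\Phi\Phi^\top u\rangle,\qquad|u-\Phi\Phi^\top u|\le m\omega\rho.$$
The sample features have total probability $m/(2p^2)$. Therefore
$$\|g_u\|_D^2\le\frac{2m}{p^2}+\frac{(m\omega\rho)^2}{2p}\le\frac{52m^3}{p^2}.\qquad∎$$

**Corollary 15** (Exponential Separation)**.** *Let $m\le\sqrt n$ and $n\ge200m$, and let $D$ be non-atomic. There is a smooth model for which the following holds with probability at least $1-2e^{-m}$. GD converges within $\mathcal B$ and has average spillover at least $c\varepsilon^2m/n$ over $r\in\mathcal R$. Yet every $r\in\mathcal R$ has a fit in $\mathcal B$ with spillover at most $C\varepsilon^2(m/n)e^{-cm}$.*

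*Proof.* Use the model (7) with $\nu=m/(500\sqrt n)$. Here $J_S(\theta_0)=(\lambda X,0)$, so Lemma 11 gives $\rho_{\rm GD}\le64\sqrt{m/p}/\lambda=\rho$. Now apply Lemma 13, Theorem 14(i) and (6). ∎

## 6 Conclusion and Limitations

For smooth models, locality has a price in parameter movement, and no choice of algorithm avoids it. Beating the linear floor requires $\beta\rho^2\gtrsim\varepsilon\sqrt{m/n}$. For $m\ll\sqrt n$, gradient descent requires $\sqrt m$ times as much.

Several questions remain open. Our bounds differ by a factor $\log(1/\nu)$ in the exponent when $\sqrt{m/n}\ll\nu\ll1$; Appendix B ties this gap to an open problem about matrix rank. We locate the threshold for GD, but not its whole trade-off curve. The lower bounds need the evaluation population to include the source of the edited inputs, and their constants are not optimized. Finally, the matching models are designed for the purpose, and those of Section 4 use exponentially large tables. They show what smoothness permits, and standard architectures may do worse.

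## A Related Work

**Spillover and Model Editing.** The closest work is Awasthi et al. (2026). Under smallness conditions, their Theorem 7 gives GD a spillover of $\Omega(\gamma_{\rm ov}^2|r|^2/\sigma_{\max}^2)$, where $\gamma_{\rm ov}$ is the tangent-space overlap. Their theorem allows any fixed sample and any evaluation distribution. Ours uses a random sample, and covers every algorithm and every amount of movement. Doan et al. (2021) analyze forgetting through a fixed tangent kernel, and Ren et al. (2026) relate editing failures to the geometry of representations. Piontkovskaia and Nikolenko (2026) measure the range over which first-order descriptions of fine-tuning hold.

**The Price of Interpolation.** Muthukumar et al. (2020), Holzmüller (2021), and Ghosh and Belkin (2022) show that linear predictors that interpolate noise have excess risk of order at least $m/n$. Lemma 6 is a variant of these results that is uniform over the labels, and the first regime of Theorem 7 follows from it by Taylor expansion. To our knowledge, the rest of the curve, its achievability, and the separate threshold for GD are new. Bubeck and Sellke (2021) also treat general non-linear models, but they bound the Lipschitz constant in the input.

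**Membership Structures and Rank Bounds.** A local edit resembles a data structure that recognizes the edited inputs. Radhakrishnan et al. (2000) prove lower bounds for such structures by taking tensor powers over the stored elements and counting dimensions. Alon (2009) uses entrywise powers to bound the rank of a perturbed identity matrix. Lemma 8 combines these ideas with the second sample of Vapnik and Chervonenkis (1971), which lets it tolerate unbounded errors on a small set.

The hashing in Theorem 9 follows Carter et al. (1978). The vectors in (8) are the standard mutually unbiased bases (Wootters and Fields, 1989), and the correction term is modeled on one step of iterative thresholding (Daubechies et al., 2004).

## B The Trade-off in Representative Settings

### B.1 Isotropic tangent features

Suppose $\sigma_{\min}\asymp\sigma_{\max}\asymp\sigma$ and $\gamma_{\rm ov}\asymp\sigma/\sqrt n$, and take $\rho\asymp|r|/\sigma$. The bound of Awasthi et al. is then $\Omega(\varepsilon^2m/n)$. The second smallness condition in their equation (11) reads $|r|\lesssim\gamma_{\rm ov}\sigma/\beta$, which is equivalent to $\nu\lesssim\sqrt{m/n}$. Their condition thus coincides with our threshold for arbitrary algorithms.

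For GD on a random edit, Theorem 14(i) relaxes this condition by a factor $\sqrt m$ when $m\le\sqrt n$. The condition cannot be dropped. In the model (8), we have $\gamma_{\rm ov}^2=1/(2p)$ and $\sigma\asymp1$, yet the spillover is $o(\varepsilon^2m/n)$ whenever $m=o(\sqrt n)$.

### B.2 Wide two-layer networks

Let $f_\theta(x)=W^{-1/2}\sum_{j\le W}a_j\varphi(\langle w_j,x\rangle)$, with fixed signs $a_j$, inputs $|x|\le1$, and $|\varphi''|\le1$. The Hessian is block diagonal, so we may take $\beta=W^{-1/2}$ (Liu et al., 2020). Since $n=Wd$,
$$\frac nm\,\nu^2=\frac{\rho^4d}{\varepsilon^2m},$$
which does not depend on the width. With the other quantities fixed, Theorem 7 gives, for large $W$,
$$\mathrm{Spill}\ge W^{-C(1+\rho^4d/(\varepsilon^2m))}.$$
So at bounded movement, no algorithm can make spillover decay faster than a power of the width.

### B.3 A single edit and the logarithmic gap

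Near the threshold, the logarithm in $\Psi$ is necessary. For $m=1$, Theorem 14(ii) gives spillover $O(n^{-2})$ at $\nu=O(n^{-1/2})$. Without the logarithm, (2) would give $\Omega(1/n)$.

For small constant $\nu$, removing the logarithm would improve Alon's rank bound. Let $A$ be an $N\times N$ matrix of rank $R$, with unit diagonal and off-diagonal entries at most $\tau$ in absolute value. Take $D$ uniform on $[N]$ and $m=1$. A linear model with $R$ parameters, suitably scaled, produces any row of $A$ within distance $\rho/2$. By Lemma 10, a table with $\lceil\log_2(N+1)\rceil$ further parameters cancels the off-diagonal entries of that row, at $\nu=4C_0\tau$. The resulting edit has spillover $1/(2N)$.

For small fixed $\tau$ and large $N$, the bound (2) therefore implies
$$R=\Omega\Big(\frac{\log N}{\tau^2\log(1/\tau)}\Big),$$
which is the bound of Alon (2009). To our knowledge, whether its factor $\log(1/\tau)$ can be removed is open.
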